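# Vote-Adjusted Latent Score Estimation (VALSE): Oracle Causal Inference from Logarithmically Many Binary Negative Controls of Unknown Validity

Claude

*Autonomous unpublished manuscript*

## Abstract

Negative controls can remove unmeasured confounding, but the tests used to find them in data rely on linear models and faithfulness, and their guarantees ignore selection errors. This paper studies a continuous, multivariate confounder and binary candidate negative controls with unknown analytic response curves. The valid candidates may be locally dependent. The others, which may make up almost half of the list, are arbitrary. We introduce Vote-Adjusted Latent Score Estimation (VALSE), and we (1) prove that VALSE is asymptotically equivalent to the efficient estimator of an analyst who observes the confounder, as soon as the number of candidates grows faster than the logarithm of the sample size; (2) show that the equivalence is uniform, so that Wald intervals are valid without faithfulness; and (3) prove that neither the logarithm nor the majority requirement can be relaxed. The proof constructs bridge functions with exponentially small error, and removes the effect of undetectably invalid candidates by deconvolving validation statistics.

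## 1 Introduction

An analyst who observes the confounders of a treatment and an outcome can estimate the average treatment effect (ATE) at the root-$n$ rate, with a known optimal variance (Hahn, 1998). In many studies the main confounder, such as the severity of an illness, is not recorded. The data contain a list of diagnoses and other indicators that reflect it imperfectly.

Negative control (NC) methods use such indicators to detect and remove the resulting bias (Lipsitch et al., 2010; Miao et al., 2018). They require the analyst to say which indicators are valid. Kummerfeld, Lim and Shi (2022) proposed to let the data decide. Their DANCE algorithm tests vanishing tetrads to find *disconnected* NCs, which are related to the treatment and the outcome only through the confounder. It is proved correct for one confounder in a faithful linear model, when the tests make no errors. Its authors leave binary variables and multiple confounders open.

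Three obstacles stand in the way of a nonparametric version. Finitely many binary variables cannot be complete for a continuous confounder, so the ATE is in general not identified. Adjusting for $m$ valid indicators can leave a bias of order $1/m$, which is negligible only when $m\gg\sqrt n$. Finally, a candidate that violates validity by an amount of order $n^{-1/2}$ cannot be reliably detected, yet a constant fraction of such candidates can move the estimate by several standard errors. This last phenomenon usually rules out uniform inference after selection (Robins et al., 2003; Leeb and Pötscher, 2005).

In this paper we show that, under analytic smoothness, the three obstacles can be overcome together with no loss of first-order precision. First, we show that $N$ valid binary candidates support bridge functions with error $e^{-cN}$, so that order $\log n$ candidates suffice. Second, we give a validation test that estimates how many candidates agree, and on what value, without deciding which ones they are. Third, we combine the two into an estimator that matches the analyst who observes the confounder, uniformly over all ways in which a minority of candidates can be invalid.

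Section 2 reviews earlier work. Section 3 gives the model and the validation test. Section 4 presents the estimator and the main theorem, and Section 5 shows that its two quantitative requirements are sharp. Section 6 discusses limitations. Proofs are in the appendices.

## 2 Background

### 2.1 Double Negative Control Methods

Let $T\in\{0,1\}$ be the treatment, $O(0),O(1)\in[0,1]$ the potential outcomes, $O=O(T)$ the observed outcome, and $U$ the unmeasured confounder. The target is $\Delta=\mathbb E[O(1)-O(0)]$. Put $\pi(u)=P(T=1\mid U=u)$, and let $\mu_0,\mu_1$ be the regressions of $O(0),O(1)$ on $U$. Our benchmark, the *oracle estimator* $\Delta^*$, is the sample mean of

$$\mu_1(U)-\mu_0(U)+\frac{T\{O-\mu_1(U)\}}{\pi(U)}-\frac{(1-T)\{O-\mu_0(U)\}}{1-\pi(U)}.\tag{1}$$

The variance $\sigma^2$ of (1) is the efficiency bound for data on $(U,T,O)$.

Suppose that $W$, $Z$ and $(T,O)$ are independent given $U$. *Bridge functions* are solutions of $\mathbb E[h(W)\mid U]=\mu_1(U)$ and $\mathbb E[q(Z)\mid U]=1/\pi(U)$. When they exist, $h(W)+Tq(Z)\{O-h(W)\}$ has mean $\mathbb E[O(1)]$ (Cui et al., 2024). They can be fitted by minimax moment criteria (Dikkala et al., 2020; Kallus et al., 2021), as we do below. In our setting exact solutions generally do not exist.

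### 2.2 Invalid Proxies and Many Proxies

Xie et al. (2024) extend the selection of NCs to several confounders, still in linear models. Yu, Shi and Tchetgen Tchetgen (2025) allow unknown invalid treatment proxies in a nonparametric model. They do not need a majority, but they assume known valid outcome proxies, completeness and exact bridge functions. Majority rules and uniform inference for invalid instruments are studied by Kang et al. (2016) and Guo (2023).

The closest results on precision are those of Feng (2026) and Deaner, Hsiang and Zeleneev (2026). They obtain root-$n$ inference in nonlinear factor models, and the latter attain the oracle bound. They need only finite smoothness, and Feng allows some correlation between measurement errors and the outcome. Their first stages carry the noise from averaging $m$ proxies, so $m$ must grow like a power of $n$. They do not allow a constant fraction of arbitrary proxies. Rapidly shrinking identified sets and biases have been studied in panel models with time homogeneity or a parametric likelihood (Chernozhukov et al., 2013; Dhaene and Weidner, 2023). Here each candidate has its own unknown curve.

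### 2.3 Estimating a Null Value by Deconvolution

Suppose that most of $J$ independent Gaussian variables of known variance share an unknown mean, and that the others have arbitrary means. The median is inconsistent for the shared mean, but Fourier methods are consistent as $J\to\infty$ (Jin and Cai, 2007; Kotekal and Gao, 2025). We borrow this idea, along with deconvolution kernels (Stefanski and Carroll, 1990). We need a version in which the invalid coordinates are arbitrarily correlated with each other and with the valid ones.

## 3 The Nonparametric Validation of Negative Controls

### 3.1 Definitions and Assumptions

We observe $2n$ independent copies of $(T,O,X_1,\dots,X_m)$, which will be split into two halves. The candidates $X_j$ are binary, with *response curves* $p_j(u)=P(X_j=1\mid U=u)$. A candidate of another kind can be mapped into $[0,1]$ and replaced by a coin flip with that success probability.

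Fix a dimension $d$ and positive constants $\rho,M,\kappa,\gamma$. Let $\mathcal U=[0,1]^d$, and let $\mathcal U(a)$ be the set of points of $\mathbb C^d$ at sup-distance less than $a$ from $\mathcal U$. Write $\|F\|_\rho=\sup_{\mathcal U(\rho)}|F|$. Let $\mathcal A$ be the set of holomorphic functions on $\mathcal U(2\rho)$ that are bounded by $M$ and real on $\mathcal U$. The norm $\|\cdot\|_{C^k}$ is the largest supremum of a derivative of order at most $k$ over the relevant real unit cube.

**Definition 1.** A set $V$ of candidates is *valid with degree $D$* if there is a graph $\mathcal G$ on $V$, of maximum degree at most $D$, with the following property. For every subset of $V$ that contains no edge, its members $X_j$ and the pair $(T,O)$ are mutually independent given $U$.

In a causal graph with exogenous $U$, one may take $V$ to be the candidates whose treks to $T$ and $O$ all pass through $U$. Two of them are joined in $\mathcal G$ when some trek between them avoids $U$.

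**Assumption 1 (latent ignorability).** Each of $O(0),O(1)$ is independent of $T$ given $U$. The confounder takes values in $\mathcal U$ and has a density that is at least $\kappa$.

**Assumption 2 (informative majority).** Some set $V$ with $|V|\ge m-s$ is valid with degree $D$. For all $u\ne u'$ in $\mathcal U$, at least $s+\gamma m$ members of $V$ satisfy
$$|p_j(u)-p_j(u')|\ge\kappa|u-u'|.$$

**Assumption 3 (analyticity).** The functions $\mu_0$, $\mu_1$, $1/\pi$, $1/(1-\pi)$ and $p_j$ for $j\in V$ belong to $\mathcal A$.

The analyst knows the bound $s$ and the fixed constants. The set $V$, the graph $\mathcal G$, the degree $D$ and all the functions are unknown.

Assumption 2 says that the valid candidates which distinguish two values of $U$ outnumber the allowed invalid ones. Different candidates may serve different pairs of values, and no curve need be monotone. If all valid candidates distinguish all pairs, any $s\le(1-\gamma)m/2$ is allowed. Assumption 3 covers, for example, logistic and probit curves with polynomial indices of bounded degree and bounded coefficients.

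Nothing is assumed about candidates outside $V$. They may be mediators, effects of the outcome, copies of valid candidates, or within $n^{-1/2}$ of being valid.

### 3.2 Proposals, Scores and Bridge Functions

We describe the estimation of $\mathbb E[O(1)]$. There are tuning constants $L_0,L,\ell,A_1\in\mathbb N$, with $L_0\le L$, and $R,b,\lambda,A_0>0$. Put
$$\zeta=\gamma/26,\qquad r=2^{L_0},\qquad k=d+2r+3,\qquad N=\lceil A_0\log n\rceil .$$
The first half of the sample supplies $L$ *pilot* rows and $n-L$ *training* rows. Averages over the training rows are written $\mathbb P'_n$, and averages over the second half are written $\mathbb P_n$.

**Types.** Draw two disjoint sets of candidates uniformly at random: a *pool* $\mathcal P$ of size $N$ and a *jury* $\mathcal J$ of size $A_1N$. The *type* $\tau(j)\in\{0,1\}^L$ of a candidate is its column in the pilot rows. Its *class* $\nu(j)$ consists of the first $L_0$ entries of its type. Comparing items through reference rows is familiar from graphon estimation (Zhang et al., 2017). Let $\mathcal P_\tau$ and $\mathcal J_\tau$ be the members of type $\tau$. Call $\tau$ *large* if $|\mathcal P_\tau|\ge\zeta2^{-L}N$.

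**Proposals.** A *proposal* is a set $S\subseteq\mathcal P$ with $|\mathcal P\setminus S|\le(s/m+\zeta)N$. It is read as a claim that its members are valid. Its share of a large type is $a_\tau(S)=|S\cap\mathcal P_\tau|/|\mathcal P_\tau|$. A large type is *shared* by an ordered pair of proposals $(S,S')$ if
$$a_\tau(S)+a_\tau(S')\ge1+10\zeta .$$
Everything in the rest of this section depends on the pair $(S,S')$.

**Scores.** For each shared type choose, by a fixed rule, two disjoint subsets of $S\cap S'\cap\mathcal P_\tau$, each of size $N_\tau=\lfloor|S\cap S'\cap\mathcal P_\tau|/2\rfloor$. Taking unions over shared types gives two blocks $B$ and $B'$. Define $W,Z\in[0,1]^r$ by
$$W_\nu=\frac1N\sum_{j\in B:\,\nu(j)=\nu}X_j,\qquad Z_\nu=\frac1N\sum_{j\in B':\,\nu(j)=\nu}X_j .$$

**Bridge functions.** Among functions of $C^{k+2}$ norm at most $R$, let $\hat h$ and $\hat q$ minimize, to within $1/n$, the respective criteria
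$$\sup_{\|g\|_{C^k}\le1}\big|\mathbb P'_n[T\{O-h(W)\}g(Z)]\big|,\qquad \sup_{\|g\|_{C^k}\le1}\big|\mathbb P'_n[\{1-Tq(Z)\}g(W)]\big|.\tag{2}$$
Let $H$ and $Q$ be best $C^{k+1}$ approximations to $\hat h$ and $\hat q$ by polynomials of degree at most $\ell$. Put
$$\hat\phi=\hat h(W)+T\hat q(Z)\{O-\hat h(W)\},$$
$$\Xi^W=\nabla H(W)\{1-T\hat q(Z)\},\qquad \Xi^Z=\nabla Q(Z)\,T\{O-\hat h(W)\}.$$
The vectors $\Xi^W$ and $\Xi^Z$ approximate the gradients of $\hat\phi$ in the two scores.

### 3.3 The Validation Test

Fix a shared type $\tau$, with class $\nu$. Each juror $j\in\mathcal J_\tau$ casts the *vote*
$$y_j=\sqrt n\,\mathbb P_nY_j,\qquad Y_j=X_j(\Xi^W_\nu+\Xi^Z_\nu).$$
This is a bridge moment with $X_j$ as an extra instrument. Take the sample covariance matrix of $(Y_j)_{j\in\mathcal J_\tau}$ in the second half, and replace every eigenvalue above $\lambda$ by $\lambda$. Let $\hat\sigma_j^2$ be the diagonal entries of the result. Define
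$$\hat a_\tau(\theta)=\frac1{|\mathcal J_\tau|}\sum_{j\in\mathcal J_\tau}\int_{-2}^2\cos\Big(\frac{\omega(y_j-\theta)}b\Big)\exp\Big(\frac{\omega^2\hat\sigma_j^2}{2b^2}\Big)\frac{2-|\omega|}4\,d\omega ,\tag{3}$$
with $\hat a_\tau=0$ if $\mathcal J_\tau$ is empty. This estimates the fraction of jurors whose vote would lie near $\theta$ if their own sampling noise were removed. Let $\hat\theta_\tau$ be a maximizer.

The proposal $S$ *passes* if $\hat a_\tau(\hat\theta_\tau)\ge a_\tau(S)-4\zeta$ for every shared type. The same rule applies to $S'$. Thus a proposal fails when it claims more valid candidates than the agreement in the jury can support.

## 4 Vote-Adjusted Latent Score Estimation

### 4.1 The VALSE Algorithm

For a pair of proposals, we remove the blocks' own first-order contribution to the double-NC estimate and substitute the value on which the jury agrees:
$$\hat\psi(S,S')=\mathbb P_n\big[\hat\phi-W\cdot\Xi^W-Z\cdot\Xi^Z\big]+\frac1{\sqrt n}\sum_{\tau\text{ shared}}\frac{N_\tau}N\hat\theta_\tau .\tag{4}$$

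**Algorithm 1 (VALSE).**

1. Draw the pool and the jury, and compute the types.
2. For each ordered pair of proposals, let $\mathrm{val}(S,S')=+\infty$ if $S$ fails. Let it be $-\infty$ if $S$ passes and $S'$ fails. Let it be $\hat\psi(S,S')$ if both pass.
3. Compute $\min_S\max_{S'}\mathrm{val}(S,S')$, replacing an infinite value by zero.
4. Repeat with the halves exchanged, and average the two results to estimate $\mathbb E[O(1)]$.
5. Repeat with $1-T$ in place of $T$ to estimate $\mathbb E[O(0)]$. Return the difference $\hat\Delta$.

For fixed tuning constants there are at most $4^N$ pairs. This bound is polynomial in $n$ and does not depend on $m$.

### 4.2 Correctness of VALSE

Let $\mathcal M_n(A)$ be the set of all models, with any $m$, $s$ and $D$, that satisfy Assumptions 1–3 and
$$m\ge A\,(D+1)\log n .$$

**Theorem 1.** *For every $\varepsilon>0$ there are a constant $C_\varepsilon$ and tuning constants, depending only on $\varepsilon,d,\rho,M,\kappa,\gamma$, such that*
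$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal M_n(C_\varepsilon)}P\big(\sqrt n\,|\hat\Delta-\Delta^*|>\varepsilon\big)\le\varepsilon .$$

**Corollary 1.** *Let $\omega_n\to\infty$, however slowly. With suitable tuning sequences, $\sqrt n(\hat\Delta-\Delta^*)\to0$ in probability, uniformly over $\mathcal M_n(\omega_n)$. There is also a uniformly consistent estimator $\hat\sigma^2$ of $\sigma^2$. Over the models in $\mathcal M_n(\omega_n)$ with $\sigma$ bounded away from zero, the interval $\hat\Delta\pm z_{1-\alpha/2}\,\hat\sigma/\sqrt{2n}$ has coverage tending uniformly to $1-\alpha$.*

For comparison, suppose that $U$ is uniform on $[0,1]$ and that all candidates are valid with $D=0$. Let $p_j(u)=\mu_0(u)=\mu_1(u)=u$ and $\pi(u)=1/4+u/2$. Exact covariate adjustment for $X=(X_1,\dots,X_m)$ has bias
$$\mathbb E\,\frac{\operatorname{cov}(T,O\mid X)}{\operatorname{var}(T\mid X)}\ge2\,\mathbb E\operatorname{var}(U\mid X)=\frac1{3(m+2)} .$$
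It therefore needs $m\gg\sqrt n$ even when every candidate is known to be valid.

We outline why the theorem holds, and give the proof in Appendix A.

A score built from $N$ valid candidates locates $U$ only to within $N^{-1/2}$. The smoothing caused by this error can nevertheless be inverted on analytic functions, up to an error $e^{-cN}$. When $N$ is a large multiple of $\log n$, this error is below $1/n$.

One proposal is essentially the true valid set. In every pair that contains it, both blocks are valid. The other proposal, however, can select candidates by their sampling noise, which moves the estimate by order $n^{-1/2}$. Valid jurors of the same type have nearly the same response curve, so apart from their own noise they cast nearly the same vote. Deconvolution recovers that vote, and substituting it in (4) cancels the selected noise.

The true proposal can be played on either side of the min–max. It therefore bounds the output from above and from below.

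## 5 Sharpness of the Two Requirements

**Theorem 2.**

*(a) Fix $d$, $\rho$ and $\gamma\le1/4$. There are $\kappa,M,C>0$ with the following property. For all $m\ge16d$, $D\ge0$ and $s\le m/2$, there are two models satisfying Assumptions 1–3 with the same observed law, whose ATEs differ by at least*
$$\exp\{-C(1+m/(D+1))\}.$$
*All candidates are valid in both models, and they have the same response curves.*

*(b) Suppose $\gamma=0$ is allowed, and let $d=1$, $D=0$ and $s=m/2$. For suitable $\rho,M,\kappa$ and every even $m$, there are two models satisfying Assumptions 1–3 with the same observed law, whose ATEs are $0$ and $1/12$.*

If $m/(D+1)=o(\log n)$, part (a) shows that no estimator converges uniformly at any polynomial rate. If $m/(D+1)$ grows faster than $\log n$, Corollary 1 gives full oracle precision. Part (b) shows that no number of candidates helps when the invalid ones can tie the valid ones.

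## 6 Discussion

We have shown that a short list of binary indicators of unknown validity can be asymptotically as useful as a measurement of the confounder. The result needs no linearity, faithfulness, completeness or exact bridge functions. The required length of the list has the same order, $(D+1)\log n$, whether all candidates are known to be valid or almost half are arbitrary.

The result has limitations. Analyticity is what produces the exponential accuracy, and the confounder must have compact support and fixed dimension. Assumption 1 is not tested: a confounder that leaves no trace in the candidates remains invisible. The constants in the proof are very large, and convergence to the oracle may be slow. VALSE thus establishes what is attainable, and we make no claim about its performance at ordinary sample sizes. A practical version with data-driven tuning is the natural next step.

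## Appendix A: Technical Lemmas and Proof of Theorem 1

Fix $\varepsilon\in(0,1)$. Write $\mu=\mu_1$ and $\phi^*=\mu(U)+T\{O-\mu(U)\}/\pi(U)$. Constants are chosen in the order
$$L_0,\ R,\ \ell,\ t,\ A_0,\ b,\ \lambda,\ \eta,\ L,\ A_1,\ C_\varepsilon,$$
where $t$ and $\eta$ appear only in the proof. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $\varepsilon$, the model constants, $L_0$ and $R$. The constant $C_\ell$ may also depend on $\ell$. Terms $o(1)$ refer to $n\to\infty$ with all constants fixed, and are uniform over models and pairs of proposals.

Besides the Gaussian concentration and Poincaré inequalities, we use two published results.

**Fact 1** (van der Vaart and Wellner, 1996, Lemma 3.4.2; Bousquet, 2002). Consider a class of functions bounded by $C$, whose sup-norm entropy at scale $\delta$ is at most $C/\delta$. Suppose their $L^2(P)$ norms are at most $\varsigma$, where $n^{-1/3}\le\varsigma\le C$. Then, with probability at least $1-e^{-x}$,
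$$\sup_f|\sqrt n(\mathbb P_n-P)f|\le C'\big(\varsigma^{1/2}+\varsigma\sqrt x+x/\sqrt n\big),$$
where $C'$ depends only on $C$. A ball of $C^{k'}([0,1]^{d'})$ satisfies the entropy condition when $k'\ge d'$ (van der Vaart and Wellner, Theorem 2.7.1).

**Fact 2** (Zaitsev, 1987; see also Berthet and Mason, 2006). Consider a sum of independent centered vectors in $\mathbb R^J$, each of Euclidean norm at most $\beta$. It can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $1$ with probability at most $CJ^3\exp\{-1/(CJ^3\beta)\}$. Here $C$ is absolute.

### A.1 The True Proposal

**Lemma 1.** *There is $L_0$ such that the following holds for every $\eta>0$, all sufficiently large $L$, all $A_0,A_1$, and all sufficiently large $C_\varepsilon$. With probability at least $1-2\varepsilon-o(1)$, there are an edge-free set $\mathcal C\subseteq V\cap(\mathcal P\cup\mathcal J)$ and functions $f_\tau\in\mathcal A$ with the properties below. They are determined by the random draw and the pilot rows, including the latent values of those rows.*

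1. *$\|p_j-f_{\tau(j)}\|_\rho\le\eta$ for all $j\in\mathcal C$.*
2. *$S_0=\mathcal C\cap\mathcal P$ is a proposal.*
3. *For every large type, $|\mathcal J_\tau|\ge\zeta2^{-L-1}A_1N$, and $|\mathcal C\cap\mathcal J_\tau|/|\mathcal J_\tau|$ is within $\zeta$ of $a_\tau(S_0)$.*
4. *For every pair containing $S_0$, the maps $v_W(u)=\mathbb E[W\mid U=u]$ and $v_Z(u)=\mathbb E[Z\mid U=u]$ both satisfy $|v(u)-v(u')|_1\ge\gamma\kappa|u-u'|/10$ on $\mathcal U$.*

*Proof.* By Montel's theorem, $\mathcal A$ is compact under $\|\cdot\|_\rho$. By compactness and the identity theorem, there is $\delta_1>0$ such that $f,f'\in\mathcal A$ and $\kappa\int_{\mathcal U}(f-f')^2\le3\delta_1$ imply $\|f-f'\|_\rho\le\eta$.

Take a finite $\sqrt{\delta_1}$-net of $\mathcal A$. Let $f_\tau$ minimize $\sum_{i\le L}\{\tau_i-f(U_i)\}^2$ over the net, where $U_i$ is the confounder in pilot row $i$. Fix $j\in V$. By Chebyshev's inequality, with probability tending to one as $L\to\infty$, all the empirical mean squared errors for $\tau(j)$ are within $\delta_1$ of their expectations. This holds uniformly in $j$ and in the model. On that event the squared $L^2(P)$ distance from $f_{\tau(j)}$ to $p_j$ is at most $3\delta_1$, so $\|p_j-f_{\tau(j)}\|_\rho\le\eta$.

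The same argument with the first $L_0$ rows, together with Cauchy's estimate, gives functions $f^0_\nu$ such that $p_j-f^0_{\nu(j)}$ is $\kappa/4$-Lipschitz on $\mathcal U$ with high probability. Choose $L_0$ and $L$ so that each of the two properties fails with probability at most $\varepsilon\zeta/4$. Let $V_0$ be the set of $j\in V$ that have both. By Markov's inequality, $|V\setminus V_0|\le\zeta m/2$ with probability at least $1-\varepsilon$.

Let $\mathcal C$ consist of the drawn members of $V_0$ that have no drawn neighbor in $\mathcal G$. Put $\delta=\zeta^22^{-L-2}$. A drawn candidate has a drawn neighbor with probability at most $D(1+A_1)N/m$, which is at most $\varepsilon\delta/4$ when $C_\varepsilon$ is large. So, with probability at least $1-\varepsilon$, such candidates form at most a fraction $\delta/2$ of the pool and of the jury.

Now apply the law of large numbers for sampling without replacement. Outside a further event of probability $o(1)$, the following hold for every $\tau$, in both the pool and the jury:

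- The fraction of candidates of type $\tau$ is within $\delta$ of the corresponding fraction among all $m$ candidates.
- The fraction that have type $\tau$ and lie in $\mathcal C$ is within $\delta$ of the fraction of all candidates that have type $\tau$ and lie in $V_0$.

Claim 1 holds by construction. Summing over types gives claim 2. For a large type, the two ratios in claim 3 differ by at most $4\delta/(\zeta2^{-L})=\zeta$, and the bound on $|\mathcal J_\tau|$ follows from $2\delta\le\zeta2^{-L-1}$.

For claim 4, fix $u\ne u'$. Call a class *separating* if $|f^0_\nu(u)-f^0_\nu(u')|\ge\frac34\kappa|u-u'|$. Every member of $V_0$ counted in Assumption 2 lies in a separating class. Hence at least $(s/m+\gamma-\zeta)N$ members of $S_0$ do.

Let $S'$ be the other proposal. Types that are not large contain at most $\zeta N$ members of the pool. A large type that is not shared contains at most $|\mathcal P_\tau\setminus S'|+10\zeta|\mathcal P_\tau|$ members of $S_0$. In a shared type, at most $|\mathcal P_\tau\setminus S'|$ members of $S_0$ lie outside $S'$. So all but $(s/m+12\zeta)N$ members of $S_0$ lie in $S'$ and have a shared type. At least $(\gamma-13\zeta)N=\gamma N/2$ of these are in separating classes, and for large $n$ each block receives at least $\gamma N/5$ of them.

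Within a separating class, the differences $p_j(u)-p_j(u')$ for $j\in V_0$ have a common sign and size at least $\kappa|u-u'|/2$. Summing them proves claim 4. ∎

From now on we condition on the pilot rows and the draw, and assume the conclusions of Lemma 1. Call a pair *anchored* if it contains $S_0$. There are at most $2^{N+1}$ anchored pairs. For each of them, $W$, $Z$, $(T,O)$ and the $X_j$ with $j\in\mathcal C\cap\mathcal J$ are mutually independent given $U$.

Put $e_W=W-v_W(U)$ and $K_Wg(u)=\mathbb E[g(W)\mid U=u]$, and define $e_Z$ and $K_Z$ in the same way. Hoeffding's inequality gives, for either score and $l\ge1$,
$$P(|e|_\infty>x\mid U)\le2re^{-2Nx^2},\qquad \mathbb E[|e|_\infty^{2l}\mid U]^{1/2}\le(Cl/N)^{l/2}.\tag{5}$$

### A.2 Bridge Functions with Exponentially Small Error

The construction below follows the pattern of parametrices for analytic pseudodifferential operators (Boutet de Monvel and Krée, 1967; Sjöstrand, 1982). We prove all the estimates directly. The constants in parts (a) and (b) do not depend on $R$.

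**Lemma 2.** *Consider either score of an anchored pair, say $W$, and drop the subscript. Let $k'\in\{k,k+2\}$.*

*(a) For $F\in C^{k'}(\mathcal U)$ there is $g$ with $g\circ v=F$ and $\|g\|_{C^{k'}}\le C\|F\|_{C^{k'}}$.*

*(b) Let $F$ be bounded and holomorphic on $\mathcal U(\rho)$ and real on $\mathcal U$, and let $0<t\le\rho/2$. There is a real function $g$ with*
$$\|g\|_{C^{k'}}\le C\big\{\|F\|_{C^{k'}}+(t+N^{-1/2})\|F\|_\rho\big\},\qquad\sup_{\mathcal U}|Kg-F|\le Ce^{-ct^2N}\|F\|_\rho .$$

*(c) Let $H$ be a polynomial of degree at most $\ell$, bounded by $2R$ on $[0,1]^r$. Then $\|KH\|_\rho\le C_\ell$ and*
$$\|KH-H\circ v\|_\rho+\big\|\mathbb E[e\cdot\nabla H(W)\mid U=\cdot\,]\big\|_\rho\le C_\ell/N .$$

*Proof.* **Step 1: a left inverse.** Let $\Omega(a)\subset\mathbb C^r$ be the set of points at sup-distance less than $a$ from $v(\mathcal U)$. By Lemma 1(4), the singular values of the Jacobian $Dv$ are bounded below on $\mathcal U$. The derivatives of $v$ are bounded on $\mathcal U(\rho)$.

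Apply the holomorphic implicit function theorem to $Dv(y)^\top\{x-v(y)\}=0$ at $(x,y)=(v(u),u)$. For $x$ within a fixed distance of $v(u)$, there is a unique solution $y$ in a fixed neighborhood of $u$, and $|y-u|\le C|x-v(u)|$. If $x$ is within $\varrho$ of both $v(u)$ and $v(u')$, then $|u-u'|\le C\varrho$. For a small constant $\varrho$ the local solutions therefore agree. They define a holomorphic map $\Pi:\Omega(\varrho)\to\mathcal U(\rho)$ that is real at real points and satisfies $\Pi\circ v=\mathrm{id}$ on $\mathcal U$.

Let $\chi$ be a smooth cutoff on $\mathbb R^r$ with bounded derivatives, equal to one within $\varrho/16$ of $v(\mathcal U)$ and zero beyond $\varrho/8$. For (a), extend $F$ to $\mathbb R^d$ with comparable $C^{k'}$ norm, and take $g=\chi\cdot(F\circ\Pi)$.

**Step 2: three families of operators.** For (b), assume $\|F\|_\rho=1$. For $x\in\Omega(\varrho)$ and $|\xi|_\infty\le c_1$, with $c_1$ a small constant, define
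$$\Lambda(x,\xi)=\frac1N\sum_{j\in B}\Big[\log\big\{1+p_j(\Pi x)(e^{\xi_{\nu(j)}}-1)\big\}-p_j(\Pi x)\,\xi_{\nu(j)}\Big].$$
This function is holomorphic and vanishes to second order at $\xi=0$. Hence $|\Lambda|+|\nabla_x\Lambda|\le C|\xi|_\infty^2$ on $\Omega(\varrho/2)$. Define coefficients, indexed by multi-indices $a$, through
$$e^{N\Lambda(x,\xi/N)}=\sum_a\alpha_a(x)\xi^a,\qquad e^{-N\Lambda(y,\xi/N)}=\sum_a\beta_a(y)\xi^a .$$
Let $\Gamma_a(x,y)$ be the coefficients of the product of these two series. At $x=v(u)$ the first series is the moment generating function of $e$, so
$$\alpha_a(v(u))=\mathbb E[e^a\mid U=u]/a!\,.\tag{6}$$

Let $|a|=l\ge1$. Cauchy's estimate on the polydisc of radius $c_1\sqrt{lN}$ gives
$$|\alpha_a|,\ |\beta_a|\le C^l(lN)^{-l/2}\qquad(l\le N).$$
Suppose $|x-y|_\infty\le\delta$ and the segment from $x$ to $y$ lies in $\Omega(\varrho/2)$. The exponent of the product series is then at most $C\delta|\xi|_\infty^2/N$ in modulus. Using the radius $c_1\sqrt{lN/\delta}$ gives
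$$|\Gamma_a(x,y)|\le C^l\{\delta/(lN)\}^{l/2}\qquad(l\le N\delta).$$

Define
$$\mathsf K_lf=\sum_{|a|=l}\alpha_a\,\partial^af,\qquad\mathsf L_lf=\sum_{|a|=l}\partial^a(\beta_af),\qquad\mathsf B_l=\sum_{i+j=l}\mathsf K_i\mathsf L_j .$$
Each is the identity when $l=0$. Collecting terms shows that
$$\mathsf B_lf(x)=\sum_{|a|=l}\partial_y^a\{\Gamma_a(x,y)f(y)\}\big|_{y=x}.$$

Regard these as maps from bounded holomorphic functions on $\Omega(\varrho'+\delta)$ to those on $\Omega(\varrho')$, where $\varrho'+\delta\le\varrho/2$. We call $\delta$ the *loss*. A derivative of order $l$ costs at most $(l/\delta)^l$, and there are at most $r^l$ multi-indices of that order. Hence
$$\|\mathsf K_l\|,\|\mathsf L_l\|\le\Big(\frac{Cl}{N\delta^2}\Big)^{l/2}\quad(l\le N),\qquad\|\mathsf B_l\|\le\Big(\frac{Cl}{N\delta}\Big)^{l/2}\quad(l\le N\delta).\tag{7}$$
The second bound has $\delta$ in place of $\delta^2$. This gain is what allows a number of correction terms proportional to $N$.

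**Step 3: inversion.** Put $f_0=F\circ\Pi$ and $f_l=-\sum_{i=1}^l\mathsf B_if_{l-i}$. Then $f_l$ is a signed sum of $2^{l-1}$ terms $\mathsf B_{i_1}\cdots\mathsf B_{i_p}f_0$ with $i_1+\dots+i_p=l$. Let $l\le\varrho N/8$, and give each factor $\mathsf B_i$ the loss $\varrho i/(8l)$. By (7) that factor has norm at most $(Cl/N)^{i/2}$. So $|f_l|\le(Cl/N)^{l/2}$ on $\Omega(3\varrho/8)$.

Put $h_l=\sum_{i+j=l}\mathsf L_if_j$. Applying (7) with loss $\varrho/8$ gives
$$|h_l|\le(Cl/N)^{l/2}\ \text{ on }\Omega(\varrho/4),\qquad|\mathsf K_ih_j|\le\{C(i+j)/N\}^{(i+j)/2}\ \text{ on }v(\mathcal U).$$
For $l\ge1$ we also have
$$\sum_{i+j=l}\mathsf K_ih_j=\sum_{i+j=l}\mathsf B_if_j=0 .$$

Let $l_*=\lfloor c_2N\rfloor$ for a small constant $c_2$, and put $h=\sum_{l\le l_*}h_l$. Then $|h-f_0|\le CN^{-1/2}$ on $\Omega(\varrho/4)$. On $v(\mathcal U)$,
$$\Big|\sum_{i\le l_*}\mathsf K_ih-f_0\Big|\le\sum_{l_*<l\le2l_*}(l+1)(Cl/N)^{l/2}\le Ce^{-cN}.\tag{8}$$

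**Step 4: passing to expectations.** Let $\tilde F$ extend the restriction of $F$ to $[-t,1+t]^d$ to all of $\mathbb R^d$, with comparable $C^{k'}$ norm. By Cauchy's estimate, that norm is at most $C(\|F\|_{C^{k'}}+t)$. Put
$$g=\chi\cdot(\tilde F\circ\Pi+h-f_0).$$
This function satisfies the required norm bound, and it equals $h$ at real points within $ct$ of $v(\mathcal U)$.

Fix $u$, and let $h^u$ be the Taylor polynomial of $h$ of degree $l_*$ at $v(u)$. By (6) and (8), $\mathbb E[h^u(W)\mid U=u]$ is within $Ce^{-cN}$ of $F(u)$. The Taylor term of degree $l$, evaluated at $W$, is at most $C(4|e|_\infty/\varrho)^l$. Two consequences follow.

- On the event $|e|_\infty\le ct$, with $c$ small, $|g(W)-h^u(W)|\le C2^{-l_*}$.
- By (5), the conditional $L^2$ norm of $h^u(W)$ is at most $C$ when $c_2$ is small.

By Cauchy–Schwarz and (5), the event $|e|_\infty>ct$ contributes at most $Ce^{-c't^2N}$ to $\mathbb E[|g(W)-h^u(W)|\mid U=u]$. This proves (b).

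**Step 5: polynomials.** A conditional cumulant of $e$ of order $i\ge2$ is $N^{-i}$ times a sum of at most $N$ fixed polynomials in the $p_j$. So every conditional moment of $e$ of order between $2$ and $\ell$ has $\|\cdot\|_\rho$ norm at most $C_\ell/N$. The first moments vanish. Expanding $H$ and $\nabla H$ around $v(u)$ gives (c). ∎

### A.3 Expansion of the Estimator

For a function $f(u,w,z,T,O)$, let $\bar f$ be the function obtained by substituting $v_W(u),v_Z(u)$ for $w,z$. Let $\mathbb G_n$ denote the empirical process of either the training rows or the second half.

**Lemma 3.** *With probability at least $1-\varepsilon-o(1)$, the following hold for both processes, all anchored pairs and all $f$ with $\|f\|_{C^k}\le1$:*
$$|\mathbb G_nf|\le C,\tag{9}$$
$$\big|\mathbb G_n\big(f-e_W\cdot\nabla_wf-e_Z\cdot\nabla_zf-\bar f\big)\big|=o(1).\tag{10}$$

*Proof.* The functions $\bar f$ lie in a fixed $C^k$ ball that does not depend on the pair. By Fact 1, $\sup|\mathbb G_n\bar f|\le C$ for both processes with probability at least $1-\varepsilon$.

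Fix a pair. By (5) and Taylor's theorem, $f-\bar f$ has $L^2$ norm at most $CN^{-1/2}$, and the function in (10) has $L^2$ norm at most $C/N$. Both classes satisfy the entropy condition, because $k-1=d+2r+2$. Fact 1 with $x=N$ bounds their suprema by $C$ and $o(1)$ respectively. A union bound over anchored pairs costs at most $C2^Ne^{-N}=o(1)$. ∎

Let $\delta_\ell$ be the largest $C^{k+1}$ distance from a function of $C^{k+2}$ norm at most $R$ to the polynomials of degree at most $\ell$. By the Arzelà–Ascoli theorem and the density of polynomials, $\delta_\ell\to0$. Note also that $\|H\|_{C^{k+1}},\|Q\|_{C^{k+1}}\le2R$.

**Lemma 4.** *Choose $R$ large enough. Given $\ell$ and $t\in(0,\rho/2]$, choose $A_0$ large enough. On the event of Lemma 3 and for large $n$, every anchored pair satisfies*
$$\sqrt n\,\big|\mathbb P_n[F(U)\Xi^W_\nu]\big|+\sqrt n\,\big|\mathbb P_n[F(U)\Xi^Z_\nu]\big|\le C_\ell\|F\|_\rho\tag{11}$$
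*for all classes $\nu$ and all $F$ as in Lemma 2(b), and*
$$\sqrt n\,\big|\mathbb P_n[\hat\phi-e_W\cdot\Xi^W-e_Z\cdot\Xi^Z]-\mathbb P_n\phi^*\big|\le C\delta_\ell+C_\ell t+o(1).\tag{12}$$

*Proof.* Define the linear functionals
$$I_W(F)=\sqrt n\,\mathbb E[F\,(1-\pi K_Z\hat q)],\qquad I_Z(F)=\sqrt n\,\mathbb E[F\,\pi\,(\mu-K_W\hat h)],$$
where the expectation is over $U$ and the fitted functions are held fixed.

Apply Lemma 2(b) to $\mu$ and to $1/\pi$, with $k'=k+2$ and with $\rho/2$ in place of $t$. Let $R$ bound the norms of the resulting functions. By conditional independence, the population versions of the criteria (2) are at most $1/n$ at these functions when $A_0$ is large. By (9), the empirical and population criteria differ by at most $Cn^{-1/2}$. Hence, for every $g$,
$$|I_W(K_Wg)|+|I_Z(K_Zg)|\le C\|g\|_{C^k}.\tag{13}$$
Now apply Lemma 2(b) with $k'=k$, and take $A_0\ge1/(ct^2)$. For large $n$, (13) gives
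$$|I_W(F)|+|I_Z(F)|\le C(\|F\|_{C^k}+t\|F\|_\rho)\le C'\|F\|_\rho .\tag{14}$$

The mean of $\sqrt n\,F(U)\Xi^W_\nu$ is $I_W(F\,K_W\partial_\nu H)$. It is bounded by (14) and Lemma 2(c). The centered part is bounded by (9). The same reasoning applies to $\Xi^Z_\nu$, which proves (11).

We next show that
$$\|\hat h\circ v_W-\mu\|_{C^k}+\|\hat q\circ v_Z-1/\pi\|_{C^k}=o(1).\tag{15}$$
Let $F=\mu-\hat h\circ v_W$. By Lemma 2(a), choose $g$ of bounded norm with $g\circ v_Z=F$. By (5), both $K_Zg$ and $\mu-K_W\hat h$ equal $F+O(N^{-1/2})$. So (13) gives $\mathbb E[\pi F^2]=o(1)$. Now $\pi\ge1/M$, the density of $U$ is at least $\kappa$, and $F$ is bounded in $C^{k+2}$. The Arzelà–Ascoli theorem therefore gives $\|F\|_{C^k}=o(1)$. For $\hat q$, use $I_W$ and $F=1/\pi-\hat q\circ v_Z$ in the same way.

To prove (12), let $\Phi=\hat\phi-e_W\cdot\Xi^W-e_Z\cdot\Xi^Z$. Conditional independence gives
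$$\begin{aligned}\sqrt n\,P(\Phi-\phi^*)={}&I_W\big(K_W(\hat h-H)\big)+I_W(K_WH-\mu)\\&-I_W\big(\mathbb E[e_W\cdot\nabla H(W)\mid U]\big)-I_Z\big(\mathbb E[e_Z\cdot\nabla Q(Z)\mid U]\big).\end{aligned}$$
The first term is at most $C\delta_\ell$ in absolute value, by (13). By Lemma 2(c) and (15), the function $K_WH-\mu$ has $C^k$ norm at most $C\delta_\ell+o(1)$ and $\|\cdot\|_\rho$ norm at most $C_\ell$. So (14) bounds the second term by $C\delta_\ell+C_\ell t+o(1)$. The last two terms are at most $C_\ell/N$.

For the centered part, replace $\Xi^W$ and $\Xi^Z$ by $\nabla_w\hat\phi$ and $\nabla_z\hat\phi$. This changes $\Phi$ by a function of $C^k$ norm at most $C\delta_\ell$. By (9) and (10),
$$|\mathbb G_n\Phi-\mathbb G_n\bar{\hat\phi}|\le C\delta_\ell+o(1).$$
Finally, $\bar{\hat\phi}-\phi^*$ has $C^k$ norm $o(1)$ by (15). Its empirical process is therefore $o(1)$ by (9). ∎

### A.4 Deconvolution of Correlated Votes

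**Lemma 5.** *Fix $C_*$ and put $b=\varepsilon\sqrt\zeta/2$. There are $\lambda,\eta_*,c_*>0$, depending only on $C_*,\varepsilon,\zeta$, with the following property.*

*Let $J\to\infty$ with $J=O(\log n)$, and let $Y_1,\dots,Y_J$ be bounded by $C_*$. Suppose that, for $j$ in a set $A$ of size $\alpha J$,*
$$Y_j=Y_0+E_j+E'_j,$$
*where the $E_j$ are centered, uncorrelated and bounded by $C_*$, and $|E'_j|\le\eta_*$. Compute $\hat a$ by (3) from $n$ independent copies, and put $\theta_0=\sqrt n\,\mathbb P_nY_0$.*

*Then for large $n$, outside an event of probability at most $e^{-c_*J}$, the condition $\max_{j\in A}\sqrt n|\mathbb P_nE'_j|\le\eta_*$ implies*
$$\hat a(\theta_0)\ge\alpha-3\zeta,\qquad\hat a(\theta)\le1-\alpha+3\zeta\quad\text{whenever }|\theta-\theta_0|>\varepsilon .$$

*Proof.* Constants in this proof depend only on $C_*,\varepsilon,\zeta,\lambda$.

**Step 1: coupling.** Let $\Sigma=\operatorname{cov}(Y)$. By Fact 2, the vector $(\mathbb G_nY,\mathbb G_nE)$ is within Euclidean distance $1$ of a Gaussian vector $(G,G^0)$ with the same covariance, except with probability at most $e^{-J}$.

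Let $\Sigma_\lambda$ be $\Sigma$ with its eigenvalues capped at $\lambda$. Using extra independent Gaussian randomness, write $G=G'+G''$. Here $G'$ and $G''$ are independent, have covariances $\Sigma_\lambda$ and $\Sigma-\Sigma_\lambda$, and are jointly Gaussian with $G^0$. The rank of $\Sigma-\Sigma_\lambda$ is at most $\operatorname{tr}(\Sigma)/\lambda\le C_*^2J/\lambda$.

Put $x=\sqrt n\,\mathbb EY+G''$. Then $x$ is independent of $G'$, and the votes satisfy $|y-x-G'|_2\le1$.

**Step 2: the deconvolution error.** We have $(\sin z/z)^2=\int_{-2}^2\cos(\omega z)\frac{2-|\omega|}4\,d\omega$. Define
$$a(\theta)=\frac1J\sum_j\Big(\frac{\sin z_j}{z_j}\Big)^2,\qquad z_j=\frac{x_j-\theta}b .$$
Let $\sigma_j^2=(\Sigma_\lambda)_{jj}$. Capping eigenvalues is 1-Lipschitz in the Frobenius norm. By Hoeffding's inequality, $\max_j|\hat\sigma_j^2-\sigma_j^2|\le Jn^{-1/4}$ except with probability at most $e^{-J}$. Therefore
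$$\sup_\theta|\hat a(\theta)-a(\theta)|\le o(1)+\int_{-2}^2\Big|\frac1J\sum_je^{i\omega x_j/b}\Big(e^{i\omega G'_j/b+\omega^2\sigma_j^2/(2b^2)}-1\Big)\Big|\frac{2-|\omega|}4\,d\omega .$$

Condition on $x$, and write $G'=\Sigma_\lambda^{1/2}g$ with $g$ standard Gaussian. The average inside the modulus is centered, and it is a $CJ^{-1/2}$-Lipschitz function of $g$. By the Poincaré inequality, the integral has mean at most $CJ^{-1/2}$. The integral is itself $CJ^{-1/2}$-Lipschitz in $g$. Gaussian concentration gives
$$\sup_\theta|\hat a(\theta)-a(\theta)|\le\zeta\tag{16}$$
except with probability at most $e^{-cJ}$.

**Step 3: valid coordinates of $x$ are close to $\theta_0$.** The Gaussian vector $G'_A-G^0$ has a covariance matrix of operator norm at most $2\lambda+2C_*^2$. We bound its trace.

Let $\mathsf Q$ be the projection of $\mathbb R^A$ orthogonal to the constant vectors. Since $\mathsf Q(Y_A-E)=\mathsf QE'$,
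$$\mathbb E|\mathsf Q(G_A-G^0)|_2^2\le\eta_*^2J .$$
The vector $\mathsf QG''_A$ lies in a fixed subspace of dimension at most $C_*^2J/\lambda$. Let $\mathsf P$ project onto this subspace. By the independence of $G'$ and $G''$,
$$\mathbb E|\mathsf QG''_A|_2^2\le\mathbb E|\mathsf P\mathsf QG_A|_2^2\le2\,\mathbb E|\mathsf P\mathsf QG^0|_2^2+2\eta_*^2J\le(2C_*^4/\lambda+2\eta_*^2)J .$$
Write $G'_A-G^0=(G_A-G^0)-G''_A$, and add back the one direction removed by $\mathsf Q$. This gives
$$\mathbb E|G'_A-G^0|_2^2\le(4C_*^4/\lambda+6\eta_*^2)J+2\lambda+2C_*^2 .$$
Choose $\lambda$ large and $\eta_*\le b\zeta/4$ small. By Gaussian concentration, $|G'_A-G^0|_2\le b\zeta\sqrt J/2$ except with probability at most $e^{-cJ}$.

For $j\in A$ we have $y_j=\theta_0+\mathbb G_nE_j+\sqrt n\,\mathbb P_nE'_j$. Under the stated condition, and for large $n$,
$$\Big(\sum_{j\in A}(x_j-\theta_0)^2\Big)^{1/2}\le|G'_A-G^0|_2+\eta_*\sqrt J+2\le b\zeta\sqrt J .$$
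Thus all but $\zeta J$ members of $A$ satisfy $|x_j-\theta_0|\le b\sqrt\zeta\le\varepsilon/2$.

**Step 4: conclusion.** Use $1-z^2\le(\sin z/z)^2\le\min(1,z^{-2})$. These bounds give $a(\theta_0)\ge\alpha-2\zeta$. When $|\theta-\theta_0|>\varepsilon$, they give
$$a(\theta)\le1-\alpha+\zeta+(2b/\varepsilon)^2=1-\alpha+2\zeta .$$
Combining these with (16) proves the lemma. ∎

### A.5 Proof of Theorem 1

Take $L_0$ from Lemma 1 and $R$ from Lemma 4. Choose $\ell$, and then $t$, so that $C\delta_\ell+C_\ell t\le\varepsilon$ in (12). Take $A_0$ from Lemma 4. The variables $\Xi_\nu=\Xi^W_\nu+\Xi^Z_\nu$ are bounded by a constant $C_*$ that depends only on $R$. Take $b,\lambda,\eta_*,c_*$ from Lemma 5.

With $C_\ell$ as in (11), choose $\eta$ so that $(C_*+C_\ell)\eta\le\eta_*$ and $C_\ell\eta\le\varepsilon$. Take $L$ from Lemma 1. Choose $A_1$ so that $c_*\zeta2^{-L-1}A_1\ge1$. Finally, take $C_\varepsilon$ from Lemma 1, large enough that the pool and the jury can be drawn.

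**The votes.** Condition also on the training rows. Fix an anchored pair and a shared type $\tau$ of class $\nu$. Apply Lemma 5 with $A=\mathcal C\cap\mathcal J_\tau$ and
$$Y_0=f_\tau(U)\,\Xi_\nu,\qquad E_j=\{X_j-p_j(U)\}\,\Xi_\nu,\qquad E'_j=(p_j-f_\tau)(U)\,\Xi_\nu .$$
The $E_j$ are centered and uncorrelated by conditional independence, and $|E_j'|\le\eta_*$. By Lemma 1(3), the exceptional event has probability at most $e^{-N}$. The union of these events over anchored pairs and types has probability at most $2^{N+1+L}e^{-N}=o(1)$.

On the event of Lemma 3, inequality (11) supplies the condition on $\mathbb P_nE'_j$. So, with total probability at least $1-3\varepsilon-o(1)$, the conclusions of Lemmas 4 and 5 hold for all anchored pairs and shared types. We work on this event. Write $\theta_\tau=\sqrt n\,\mathbb P_n[f_\tau(U)\Xi_\nu]$ and $\alpha_\tau=|\mathcal C\cap\mathcal J_\tau|/|\mathcal J_\tau|$.

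**The test.** The proposal $S_0$ always passes, because
$$\hat a_\tau(\hat\theta_\tau)\ge\alpha_\tau-3\zeta\ge a_\tau(S_0)-4\zeta .$$
Suppose the other proposal $S'$ also passes. For every shared type,
$$\hat a_\tau(\hat\theta_\tau)\ge a_\tau(S')-4\zeta\ge1-a_\tau(S_0)+6\zeta\ge1-\alpha_\tau+5\zeta .$$
Lemma 5 then forces $|\hat\theta_\tau-\theta_\tau|\le\varepsilon$.

**The estimate.** Let $\tilde v_\nu=\sum(N_\tau/N)f_\tau$, where the sum is over shared types of class $\nu$. Each block has at most $N/2$ members. By Lemma 1(1), $\sum_\nu\|\tilde v_\nu-v_{W,\nu}\|_\rho\le\eta/2$, and the same holds for $Z$. Rearranging (4) gives
$$\begin{aligned}\hat\psi={}&\mathbb P_n[\hat\phi-e_W\cdot\Xi^W-e_Z\cdot\Xi^Z]\\&+\mathbb P_n\big[(\tilde v-v_W)(U)\cdot\Xi^W+(\tilde v-v_Z)(U)\cdot\Xi^Z\big]+\frac1{\sqrt n}\sum_{\tau\text{ shared}}\frac{N_\tau}N(\hat\theta_\tau-\theta_\tau).\end{aligned}$$
Apply (12) to the first term and (11) to the second. For large $n$, every anchored pair in which both proposals pass satisfies
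$$|\hat\psi-\mathbb P_n\phi^*|\le4\varepsilon/\sqrt n .$$

**The min–max.** Since $S_0$ always passes, for all proposals $S$ and $S'$ we have
$$\mathrm{val}(S_0,S')\le\mathbb P_n\phi^*+4\varepsilon/\sqrt n,\qquad\mathrm{val}(S,S_0)\ge\mathbb P_n\phi^*-4\varepsilon/\sqrt n .$$
Hence $\min_S\max_{S'}\mathrm{val}(S,S')$ is within $4\varepsilon/\sqrt n$ of $\mathbb P_n\phi^*$.

The same argument applies to all four runs of Algorithm 1. Thus $\sqrt n|\hat\Delta-\Delta^*|\le8\varepsilon$ with probability at least $1-12\varepsilon-o(1)$. Replacing $\varepsilon$ by $\varepsilon/12$ proves the theorem. ∎

## Appendix B: Proofs of Corollary 1 and Theorem 2

*Proof of Corollary 1.* Replacing $\omega_n$ by $\inf_{n'\ge n}\omega_{n'}$, we may assume that it is nondecreasing. Choose increasing integers $n_i$ such that, for $n\ge n_i$, we have $\omega_n\ge C_{1/i}$ and the supremum in Theorem 1 with $\varepsilon=1/i$ is at most $2/i$. Use the tuning constants for $\varepsilon=1/i$ when $n_i\le n<n_{i+1}$. This proves the first claim.

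Split the sample into $J_n$ batches of equal even size, discarding any remainder, and apply the estimator to each. Let $\hat\sigma^2$ be the batch size times the sample variance of the results. If $J_n\to\infty$ slowly enough, the first claim applies to all batches simultaneously. Then $\hat\sigma$ differs by $o_P(1)$ from the same statistic computed from the oracle estimators. That statistic is uniformly consistent by Chebyshev's inequality, because (1) is uniformly bounded. The coverage statement follows from the Berry–Esseen theorem for $\Delta^*$. ∎

*Proof of Theorem 2.* (a) Let $U$ be uniform on $\mathcal U$, and put $J=\max\{16d,\lceil m/(D+1)\rceil\}\le m$. Divide the candidates into $J$ groups of nearly equal size. Each group has at most $\min\{D+1,2m/J\}$ members. The members of group $i$ are copies of one Bernoulli variable with response curve
$$\frac14+\frac1{2d}\sum_{l=1}^d(i/J)^{l-1}u_l .$$
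The groups and $(T,O)$ are independent given $U$. So all candidates are valid with degree $D$.

Consider a polynomial of degree less than $d$ whose coefficient vector has unit length. By compactness, if $\kappa$ is small, every such polynomial has modulus below $2d\kappa$ only on a subset of $[0,1]$ of measure at most $1/16$. That subset is a union of at most $d$ intervals, so it contains at most $J/16+d\le J/8$ of the points $i/J$. Hence at least $3m/4\ge s+\gamma m$ candidates satisfy the inequality in Assumption 2.

Let $P_{J+1}$ be the Legendre polynomial of degree $J+1$. It satisfies $|P_{J+1}(z)|\le(2|z|+1)^{J+1}$. Put
$$f(u)=e^{-C'(J+1)}P_{J+1}(2u_1-1),$$
with $C'=C'(\rho)$ so large that $|f|\le1/8$ on $\mathcal U(2\rho)$. In both models $O(0)=0$, and $O(1)$ is Bernoulli and independent of $T$ given $U$. The first model has $\pi=\mu_1=1/2$. The second has $\pi=1/2+f$ and $\mu_1=1/(4\pi)$. Both satisfy Assumptions 1 and 3 with $M=3+\rho$.

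In the second model, the conditional probabilities of $(T,O)=(1,1),(1,0),(0,0)$ are $1/4$, $1/4+f$ and $1/2-f$. The conditional probability of any pattern of candidates is a polynomial of degree at most $J$ in $u_1$, so it is orthogonal to $f$. The two observed laws are therefore equal. Since $\mathbb Ef=0$, the ATEs differ by
$$\mathbb E\frac1{2+4f}-\frac12=\mathbb E\frac{2f^2}{1+2f}\ge\mathbb Ef^2=\frac{e^{-2C'(J+1)}}{2J+3}.$$

(b) Let $U$ and $U'$ be independent and uniform on $[0,1]$. In the first model, let $T$, $O(0)=O(1)$ and the first $m/2$ candidates be independent Bernoulli variables with mean $1/4+U/2$, given $U$. Independently of these, let the remaining candidates be independent Bernoulli variables with mean $1/4+U'/2$, given $U'$. The first half is valid for the confounder $U$, and $\Delta=0$.

In the second model the confounder is $U'$, and the second half of the candidates is generated as before. Independently of these variables, assign $T$ by a fair coin. Independently of $T$ as well, give $O(1)$ and $O(0)$ the laws that $O$ has in the first model given $T=1$ and $T=0$. Generate the first half of the candidates from its conditional law given $(T,O)$ in the first model.

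The observed law is unchanged. The second half is now valid, and
$$\Delta=\frac{\operatorname{cov}(T,O)}{\operatorname{var}(T)}=\frac{1/48}{1/4}=\frac1{12}.$$
Both models satisfy the assumptions with $\gamma=0$, $\kappa=1/2$, $\rho=1/8$ and $M=8$. ∎
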